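\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Orth}{\mathbb O}
\newcommand{\Hp}{\mathcal H_+}
\newcommand{\Cone}{\mathcal C}
\newcommand{\Rad}{\mathcal R}
\newcommand{\Rm}{\mathfrak R_m}
\newcommand{\ind}{\mathbf 1}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}
\DeclareMathOperator{\supp}{supp}

\title{\Large\bfseries A Fourth-Root Rademacher Rate for Sparsely Activated\\
Networks on Nonnegative Inputs}
\author{Claude}
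\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bias-free ReLU layer that activates at most $k$ units everywhere on a Euclidean ball has at
most $2k$ nonzero units. Its Rademacher complexity on $m$ samples therefore decays as
$m^{-1/2}$, whatever its width \citep{li2026}. We determine how much of this collapse survives
when the inputs are nonnegative. Let $A$ be the product of the weight bound and the input
radius, and let $B\le A$ bound the biases. For fixed $k$, the worst-case complexity over all
widths and dimensions is
\[
 \Theta\bigl(A\,m^{-1/4}+A\,(B/A)^{1/(k+1)}\bigr),
\]
with no logarithmic gap. The width thus still drops out at zero bias, but at half the exponent,
and the critical bias has order $Am^{-(k+1)/4}$. At zero bias we also find the joint dependence
on width, dimension and sparsity up to logarithms. The exponent $1/4$ is extremal: the lower
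bound holds on every sufficiently spread convex cone whose points have nonnegative inner
products, including every self-dual cone of large dimension. Under the absolute loss, the rates
for nonnegative inputs are also the minimax risks of both realizable and agnostic learning.
\end{abstract}

\noindent\textbf{Keywords:} Activation sparsity, Rademacher complexity, width collapse,
convex cones, minimax lower bounds

\section{Introduction}

A promise that few hidden units fire becomes stronger as the set of inputs covered by it grows.
On a rich enough set, the promise can make additional units useless, so that the capacity of a
network stops increasing with its width. We ask how far this effect extends, and at what
statistical rate.

\citet{awasthi2024} introduced the class of one-hidden-layer ReLU networks with $s$ units, at
most $k$ of which are active on any admissible input. \citet{li2026} showed that its worst-case
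Rademacher complexity scales as $\sqrt{sk/m}$ up to logarithms. They also found that the width
disappears for bias-free networks that are sparse on a whole ball, where the rate is $k/\sqrt m$.
Their proof evaluates the network at a pair $x,-x$. No such pair exists among pixel intensities,
counts, or the outputs of an earlier ReLU layer, and on these inputs arbitrarily many units can
be useful.

We show that nonnegative inputs form a third regime, which is free of the width and has rate
$m^{-1/4}$. We then determine how large a bias this regime tolerates, and prove that a broad
family of other cones can do no better.

\subsection{Model and results}

Let $n,m\ge1$, $1\le k\le s$, $W,R>0$, $B\ge0$, and $\sigma(z)=\max\{z,0\}$. We state the class
of \citet{awasthi2024} in the equivalent reduced form of \citet[Section~2.1]{li2026}.

\begin{definition}[Sparsely activated networks]
For a subset $\mathcal X_0$ of the radius-$R$ ball of $\R^n$, the class
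$\mathcal H_{n,s,k}^{W,B}(\mathcal X_0)$ contains the functions
\[
 h(x)=\sum_{j=1}^s\varepsilon_j\sigma(\ip{v_j}{x}-b_j),\qquad
 \varepsilon_j\in\{-1,1\},\quad\|v_j\|\le W,\quad|b_j|\le B,
\]
such that each $x\in\mathcal X_0$ satisfies $\ip{v_j}{x}>b_j$ for at most $k$ indices $j$.
\end{definition}

Unmarked norms are Euclidean, and inequalities between vectors are coordinatewise. Our main
domain and class are
\[
 \Orth_R^n=\{x\in\R^n:x\ge0,\ \|x\|\le R\},\qquad \Hp=\mathcal H_{n,s,k}^{W,B}(\Orth_R^n).
\]
The weights may have either sign. With independent uniform signs $\zeta_i$, put
\[
 \Rad_{\mathcal H}(S)=\frac1m\E_\zeta\sup_{h\in\mathcal H}\sum_{i=1}^m\zeta_ih(x_i),\qquad
 \Rm(\mathcal H)=\sup_{S\in\mathcal X_0^m}\Rad_{\mathcal H}(S),
\]
and abbreviate
\[
 A=WR,\qquad\beta=B/A,\qquad\ell_m=\log(2m),\qquad\Psi_m=m^{-1/4}+\beta^{1/(k+1)}.
\]
We assume $\beta\le1$ throughout, since larger biases only add constant functions
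\citep[Lemma~8]{li2026}. The letters $c,C$ denote positive universal constants that may change
from line to line.

\begin{theorem}[Exact width-free rate]
\label{thm:main}
For all $n,s,k,m$ and $0\le B\le A$,
\begin{equation}
\label{eq:main-upper}
 \Rm(\Hp)\le Ck^{5/2}A\Psi_m.
\end{equation}
If $n\ge2(m+1)^{k+1}$, then
\begin{equation}
\label{eq:main-lower}
 \Rm(\Hp)\ge\frac{cA}{k}\min\bigl\{\sqrt{s/m},\Psi_m\bigr\}.
\end{equation}
In particular, for each fixed $k$,
$\ \sup_{n,s}\Rm(\Hp)=\Theta\bigl(Am^{-1/4}+A(B/A)^{1/(k+1)}\bigr)$.
\end{theorem}

At zero bias, a logarithmic slack lets us determine the dependence on every parameter, with no
condition on the dimension.

\begin{theorem}[All parameters at zero bias]
\label{thm:zero}
Let $B=0$ and $g=\min\{s/k,\ n,\ \sqrt m\}$. Then
\begin{equation}
\label{eq:zero}
 \frac{kA}{32}\sqrt{\frac gm}\le\Rm(\Hp)\le CkA\sqrt{\frac gm}\,\ell_m^{3/2}.
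\end{equation}
\end{theorem}

In high dimension the complexity follows the general rate $A\sqrt{sk/m}$ until the width reaches
$k\sqrt m$, and then stays at $kAm^{-1/4}$. Every lower bound on $\Rm$ in this paper is proved for
$\E_S\Rad_{\mathcal H}(S)$, with $S$ drawn i.i.d.\ from a fixed marginal.

\paragraph{A critical bias.}
The two terms of $\Psi_m$ balance at $B=Am^{-(k+1)/4}$. Above this value, the width-free
complexity no longer improves with the sample size. For $k=1$ it levels off at order $\sqrt{AB}$.
For larger $k$ the class is more sensitive. Once $k\ge\log_2(2/\beta)$, the general worst-case
rate $A\min\{k,\sqrt{sk/m}\}$ returns in high dimension, up to a factor $O(\log^2(2/\beta))$
(Section~\ref{sec:lower}).

\paragraph{The exponent is extremal.}
Call a cone acute if any two of its points have nonnegative inner product.
Theorem~\ref{thm:acute} proves the zero-bias lower bound $\Omega(kAm^{-1/4})$, at width $k\sqrt m$,
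for every acute convex cone that is not close to a low-dimensional subspace. This covers all
self-dual cones of dimension at least $C\sqrt m\,\ell_m$. Among them, the orthant has the
smallest possible width-free complexity, up to a factor depending only on $k$.

\paragraph{Realizable and agnostic learning.}
For the absolute loss and large dimension, the same rates are the minimax risks, even with
noiseless labels and improper learners (Theorem~\ref{thm:learning}). At zero bias and fixed $k$,
learning to accuracy $\epsilon$ uniformly over widths and dimensions takes
$\Theta((A/\epsilon)^4)$ samples.

\paragraph{Comparison with earlier bounds.}
For the bias-free orthant, the upper bound of \citet{li2026}, combined with their count of units
at the vertices of a polytope, gives $\widetilde O(kA\sqrt{\min\{s/k,n\}/m})$. This is trivial
when $s/k$ and $n$ both exceed $m$. Their width-dependent zero-bias example is sparse only on a
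finite set, and the example of theirs that remains admissible here gives $\Omega(kA/\sqrt m)$.
Theorem~\ref{thm:zero} improves both sides by polynomial factors. They also ask how complexity
interpolates between zero and large bias on the ball, where their cap construction has amplitude
linear in $B$. Theorem~\ref{thm:main} answers the corresponding question on the orthant for fixed
$k$, and the answer is a fractional power of $B$.

\subsection{Technique overview}

Take $W=R=1$ and write $v=v^+-v^-$ for the positive and negative parts of a weight vector. On
nonnegative inputs, these two parts play different roles.

\paragraph{Positive weights share a budget.}
We superpose randomly chosen coordinates, so sparsely that a unit excited by one of them is
seldom switched off by the others. Since at most $k$ units respond, the vector $\sum_jv_j^+$ has
norm $O(k)$ up to a logarithm. For fixed $k$, only $O(\gamma^{-2})$ units can ever reach output
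$\gamma$.

\paragraph{Negative weights are free.}
Decreasing a weight never creates an activation. A unit with output $\gamma$ can therefore spend
a constant fraction of its norm on $\gamma^{-2}$ further negative weights of size $\gamma$, each
storing one bit. Altogether $\gamma^{-4}$ bits are stored at amplitude $\gamma$, and setting
$\gamma^{-4}=m$ gives the fourth root.

\paragraph{A threshold only has to suppress an intersection.}
Regard the coordinates as a probability space, and let each unit be positive on its own
independent event of probability $p$. One unit can be excited to order $p^{1/2}$. With suitable
negative weights, $k+1$ units can be excited together only to order $p^{(k+1)/2}$. A threshold
of the latter size makes any number of units $k$-sparse, which explains the exponent $1/(k+1)$.
For the converse, we feed the network the coordinatewise minimum of $k+1$ positive parts.

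\paragraph{Removing the logarithms.}
The positive parts determine where each unit could have a significant output. This information
takes only about $\sqrt m\log m$ bits. We fix it by a union bound of lower order, and then apply
ordinary contraction to each unit on its own part of the sample.

\paragraph{General acute cones.}
An acute cone either contains many nearly orthogonal vectors or has a bounded cross-section. In
the first case it imitates the orthant. In the second, greedy orthogonalization produces many
disjoint caps in the cross-section. In both cases, subtracting points of the cone from a weight
vector stores additional bits.

\subsection{Related work}

The closest work is \citet{li2026}. We use their single-unit process estimate as a black box, and
we adapt their device of duplicating units and their fourth-moment calculation. The separation of
address and data coordinates in Section~\ref{sec:lower} follows the indexing example of
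\citet{awasthi2024}.

Width-independent bounds are usually derived from a norm constraint on the whole weight matrix
\citep{golowich2018,vardi2022,magen2023}. Here only individual rows are bounded, and the Frobenius
norm can be $W\sqrt s$. A fourth root also occurs in the depth-independent upper bound of
\citet{golowich2018}, where it comes from a trade-off over layers. \citet{gamarnik2021} obtain
width-independent guarantees from nonnegative output weights, whereas we restrict the signs of
the inputs only.

Three standard ideas enter the proofs. Random superposition is a classical route to weak-type
inequalities for positive operators \citep{sawyer1966}. Describing a linear function by the
updates of an online algorithm is the covering method of \citet{zhang2002}. The greedy
orthogonalization in Section~\ref{sec:cones} is the one used in reduced basis methods
\citep{binev2011}.

\section{A width-free upper bound}
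\label{sec:upper}

In all proofs we divide inputs by $R$ and outputs by $A$. Thus $W=R=1$ and $B=\beta\le1$, and we
write $\Orth^n=\Orth_1^n$. Coordinate $\nu$ of a vector $v$ is denoted $v(\nu)$.

\subsection{Estimates used from earlier work}

Fix a sample in the unit ball. Let $\mathcal F$ be the set of vectors
$(\sigma(\ip v{x_i}-b))_{i\le m}$ with $\|v\|\le1$ and $|b|\le1$. Proposition~7 of \citet{li2026}
states that, for every input set $\mathcal X_0$ in the unit ball,
\begin{equation}
\label{eq:imported}
 \Rm\bigl(\mathcal H_{n,s,k}^{1,\beta}(\mathcal X_0)\bigr)\le C\sqrt{\frac{sk}m}\,\ell_m^{3/2},
 \qquad \E Q\le C\ell_m^{3/2},
 \quad\text{where}\quad
 Q=\sup_{0\ne f\in\mathcal F}\frac{|\ip\zeta f|}{\sqrt{|\supp f|}}.
\end{equation}
For a fixed set $E\subseteq[m]$, the contraction inequality \citep{ledoux1991} gives
\begin{equation}
\label{eq:contraction}
 \E\sup_{f\in\mathcal F}\Bigl|\sum_{i\in E}\zeta_if(i)\Bigr|\le4\sqrt{|E|}.
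\end{equation}

We also need one elementary inequality. Define $\bar x(\nu)=(\sum_ix_i(\nu)^2)^{1/2}$, so that
$\|\bar x\|\le\sqrt m$. For $p\ge0$, the triangle inequality in $\R^m$ gives
$(\sum_i\ip p{x_i}^2)^{1/2}\le\ip p{\bar x}$. Hence any vectors $p_j\ge0$ satisfy
\begin{equation}
\label{eq:minkowski}
 \sum_j\Bigl(\sum_i\ip{p_j}{x_i}^2\Bigr)^{1/2}\le\sqrt m\,\Bigl\|\sum_jp_j\Bigr\|.
\end{equation}

\subsection{The budget for positive weights}

\begin{lemma}[Zero-bias budget]
\label{lem:budget}
Let $v_1,\ldots,v_N$ have norm at most $1$. Suppose that every $x\ge0$ has $\ip{v_j}x>0$ for at
most $k$ indices. Then, for every $Z\ge\max\{1,N/k\}$,
\[
 \Bigl\|\sum_jv_j^+\Bigr\|\le2k+8k\log Z.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $w$ with strictly positive coordinates. For $z>0$, set
\[
 H_j=\{\nu:v_j(\nu)>zw(\nu)\},\qquad M(z)=\sum_j\sum_{\nu\in H_j}w(\nu)^2.
\]
Then $\sum_j\ip{v_j^+}w=\int_0^\infty M(z)\,dz$. Applying the hypothesis to the coordinate vectors
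shows that each $\nu$ lies in at most $k$ sets $H_j$, so $M(z)\le k$. The norm bounds give
$M(z)\le N/z^2$. We claim that also $M(z)\le8k/z$.

Let $P_\nu$ be independent Poisson variables with means $zw(\nu)^2/2$, and put
$x(\nu)=P_\nu/w(\nu)$. Then $x\ge0$ and $\E x=zw/2$. The variable $\sum_{\nu\in H_j}P_\nu$ is
Poisson with mean
\[
 \mu_j=\frac z2\sum_{\nu\in H_j}w(\nu)^2\le\frac12\sum_{\nu\in H_j}v_j(\nu)w(\nu)\le\frac12.
\]
It is nonzero with probability $1-e^{-\mu_j}\ge\mu_j/2$, and in that event $\ip{v_j^+}x>z$. By
Markov's inequality, $\ip{v_j^-}x\le z$ with probability at least $1/2$. The two events depend on
disjoint coordinates, and together they imply $\ip{v_j}x>0$. Taking the expected number of such
indices gives $k\ge\sum_j\mu_j/4=zM(z)/8$, as claimed.

Integrating the three bounds over $(0,1]$, $[1,Z]$ and $[Z,\infty)$ yields
\[
 \sum_j\ip{v_j^+}w\le k+8k\log Z+N/Z\le2k+8k\log Z.
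\]
Since $\sum_jv_j^+\ge0$, the supremum of the left side over $w$ is its norm.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:zero}]
If $g=s/k$, use \eqref{eq:imported}. If $g=n$, note that a unit with $v_j^+=0$ vanishes on the
orthant, and that every other unit is active at some coordinate vector. At most $kn$ units are
therefore nonzero on the domain, and \eqref{eq:imported} applies with width $kn$.

Suppose $g=\sqrt m$. Let $f_j\in\mathcal F$ be the sample vector of unit $j$, and put
$t_j=|\supp f_j|$. Sparsity gives $\sum_jt_j\le km$. After discarding the units with $t_j=0$, at
most $km$ remain. Since $0\le f_j(i)\le\ip{v_j^+}{x_i}$, inequality \eqref{eq:minkowski} and
Lemma~\ref{lem:budget} with $Z=m$ give $\sum_j\|f_j\|\le8k\sqrt m\,\ell_m$.

The quantity $|\ip\zeta{f_j}|$ is at most $Q\sqrt{t_j}$ and at most $\|f_j\|\sqrt{t_j}$. Taking the
geometric mean and applying Cauchy--Schwarz,
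\[
 \sum_j|\ip\zeta{f_j}|\le\sqrt Q\sum_j\sqrt{t_j\|f_j\|}\le km^{3/4}\sqrt{8Q\ell_m}.
\]
The right side does not depend on the network. Jensen's inequality and \eqref{eq:imported} now give
$\Rm(\Hp)\le Ckm^{-1/4}\ell_m^{5/4}$, which implies the stated bound.
\end{proof}

\subsection{The budget survives small biases}

With a positive bias bound, there can be arbitrarily many units with small positive parts. The
next lemma identifies the scale above which a budget still holds. Its hypothesis is satisfied by
every network in $\Hp$, because $b_j\le\beta$.

\begin{lemma}[Budget above the bias scale]
\label{lem:biased}
Let $v_1,\ldots,v_s$ have norm at most $1$. Suppose that every $x\in\Orth^n$ has $\ip{v_j}x>\beta$
for at most $k$ indices. Let $\gamma>0$ satisfy $\gamma\ge20k\beta^{1/(k+1)}$, and put
$J=\{j:\|v_j^+\|>\gamma\}$ and $K=100k^3$. Then
\[
 \sum_{j\in J}\|v_j^+\|^2\le K.
\]
Moreover, there are vectors $0\le p_j\le v_j^+$, $j\in J$, with
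\[
 \|v_j^+-p_j\|\le\gamma/2,\qquad\Bigl\|\sum_{j\in J}p_j\Bigr\|\le10k^2.
\]
\end{lemma}
\begin{proof}
We may assume $\gamma<1$, since otherwise $J$ is empty.

\emph{Step 1: a light family has little overlap.}
Let $I\subseteq J$ satisfy $\sum_{j\in I}\|v_j^+\|^2\le K+1$. Then $N=|I|\le101k^3/\gamma^2$. For
$U\subseteq I$ of size $k+1$, let $y_U=\min_{j\in U}v_j^+$, coordinatewise. Each $v_j$ with
$j\in U$ is at least $y_U$ on the support of $y_U$, so $\ip{v_j}{y_U}\ge\|y_U\|^2$. If $y_U\ne0$,
the hypothesis applies to $y_U/\|y_U\|$. Hence $\|y_U\|\le\beta$.

In each coordinate, keep the $k$ largest entries among the vectors $v_j^+$, $j\in I$, breaking
ties arbitrarily, and set any remaining entries to zero. Call the resulting vectors $p_j$. An
entry removed from $v_j^+$ equals the corresponding entry of $y_U$, where $U$ consists of $j$ and
the $k$ indices kept in that coordinate. At most $N^k/k!\le(eN/k)^k$ sets $U$ contain $j$. Since
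$101e<400$,
\begin{equation}
\label{eq:removed}
 \|v_j^+-p_j\|^2\le\sum_{U\ni j}\|y_U\|^2
 \le\Bigl(\frac{101ek^2}{\gamma^2}\Bigr)^k\Bigl(\frac\gamma{20k}\Bigr)^{2k+2}\le\frac{\gamma^2}4.
\end{equation}
Each coordinate lies in the support of at most $k$ of the $p_j$, so
\begin{equation}
\label{eq:overlap}
 \Bigl\|\sum_{j\in I}p_j\Bigr\|^2\le k\sum_{j\in I}\|p_j\|^2.
\end{equation}

\emph{Step 2: the whole family is light.}
Suppose that $\sum_{j\in J}\|v_j^+\|^2>K$. Each term is at most $1$, so some $I\subseteq J$ has sum
in $(K,K+1]$. Apply Step~1 to $I$. The vectors $p_j$ and $v_j^+-p_j$ have disjoint supports, so
\eqref{eq:removed} gives $\|p_j\|^2\ge\frac34\|v_j^+\|^2$. In particular,
$K'=\sum_{j\in I}\|p_j\|^2>75k^3$. The vectors $z_j=p_j/\|p_j\|^2$ satisfy $\ip{v_j}{z_j}=1$ and
$\|z_j\|\le2/\gamma$.

Select each $j\in I$ independently with probability $\eta\|p_j\|^2$, where
$\eta=1/(4\sqrt{kK'})$. Call a selected index $j$ good if
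\[
 \sum_{l\ne j\text{ selected}}\ip{v_j^-}{z_l}\le\frac12.
\]
This sum is independent of whether $j$ is selected. By \eqref{eq:overlap}, its mean is at most
$\eta\|\sum_lp_l\|\le1/4$. Markov's inequality shows that the expected number of good indices is at
least
\[
 \eta K'/2=\tfrac18\sqrt{K'/k}>k.
\]
Some outcome therefore has a set $U$ of $k+1$ good indices. The vector $x=\sum_{j\in U}z_j\ge0$
has $\ip{v_j}x\ge1/2$ for all $j\in U$, and $\|x\|\le4k/\gamma$. At $x/\|x\|$, these $k+1$ inner
products are at least $\gamma/(8k)>\beta$, a contradiction.

This proves the first assertion. Step~1 with $I=J$ gives the second, since $\sqrt{kK}=10k^2$.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

\begin{proof}
Fix a sample, and fix one representation of each $h\in\Hp$. Apply Lemma~\ref{lem:biased} with
\[
 \gamma=m^{-1/4}+20k\beta^{1/(k+1)}\le20k\Psi_m.
\]
We split the sample vector of $h$ into three parts, and bound the complexity of each part
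separately.

\emph{Large units.}
Call a unit large if $b_j<0$ or $\|v_j^+\|>\max\{\gamma,m^{-1/8}\}$. Units of the first kind are
active at the origin, so there are at most $k$ of them. By Lemma~\ref{lem:biased}, there are at
most $Km^{1/4}$ of the second kind. The large units form a $k$-sparse network, so
\eqref{eq:imported} bounds their contribution by
\[
 Ck^2m^{-3/8}\ell_m^{3/2}\le Ck^2m^{-1/4}.
\]

Every other unit has $0\le f_j(i)\le\ip{v_j^+}{x_i}$. Let $J'$ be the set of indices in $J$ that
are not large. Then $\|v_j^+\|\le m^{-1/8}$ for $j\in J'$.

\emph{Small outputs.}
For $j\in J'$, construct a vector $u_j$ as follows. Start at $u_j=0$. While some sample point has
$|\ip{p_j-u_j}{x_i}|>\gamma$, take the first such point and add $\pm\gamma x_i$ to $u_j$, using the
sign of this inner product. Each update lowers $\|p_j-u_j\|^2$ by at least $\gamma^2$. The total
number of updates over all $j\in J'$ is thus at most $K/\gamma^2\le K\sqrt m$. Define the gate
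\[
 E_j=\{i:\ip{u_j}{x_i}>2\gamma\}.
\]
For $i\notin E_j$ we have $\ip{p_j}{x_i}\le3\gamma$, and hence $f_j(i)\le4\gamma$. A unit that is
neither large nor in $J$ has all its outputs at most $\gamma$. Since at most $k$ units are active
at each point, all these outputs together contribute at most $4k\gamma\le80k^2\Psi_m$.

\emph{Gated outputs.}
What remains is the vector $\sum_{j\in J'}\varepsilon_j\ind_{E_j}f_j$. For $i\in E_j$ we have
$\ip{p_j}{x_i}>\gamma$. Inequality \eqref{eq:minkowski} therefore gives
\begin{equation}
\label{eq:gates}
 \sum_{j\in J'}\sqrt{|E_j|}\le\frac{\sqrt m}\gamma\Bigl\|\sum_{j\in J}p_j\Bigr\|\le10k^2m^{3/4}.
\end{equation}
Record each update by its sample index, its sign, and a flag marking the last update of a unit.
The concatenated record determines the ordered list of nonempty gates. As $h$ varies, at most
$(4m+1)^{K\sqrt m}$ lists occur.

For each list $\Gamma$ that occurs, let $F_\Gamma(\zeta)$ be the supremum of $\ip\zeta y$ over the
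gated vectors $y$ of the networks that produce $\Gamma$. By \eqref{eq:contraction} and
\eqref{eq:gates}, $\E F_\Gamma\le40k^2m^{3/4}$. Every gated vector has entries of absolute value at
most $D=km^{-1/8}$, so flipping one sign changes $F_\Gamma$ by at most $2D$. The
bounded-differences inequality \citep{mcdiarmid1989} gives
$\E\exp(\lambda(F_\Gamma-\E F_\Gamma))\le\exp(\lambda^2mD^2/2)$. The subgaussian maximal inequality
then yields
\[
 \E\max_\Gamma F_\Gamma\le40k^2m^{3/4}+\sqrt{2mD^2K\sqrt m\log(4m+1)}
 \le40k^2m^{3/4}+Ck^{5/2}m^{5/8}\sqrt{\ell_m}.
\]
After division by $m$, this is at most $Ck^{5/2}m^{-1/4}$. Adding the three contributions proves
\eqref{eq:main-upper}.
\end{proof}

\section{Matching lower bounds on the orthant}
\label{sec:lower}

Say that a class $\mathcal H$ \emph{stores $N$ bits at amplitude $\alpha>0$} if there are inputs
$z_1,\ldots,z_N$ and offsets $o_1,\ldots,o_N$ with the following property: for every
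$\theta\in\{0,1\}^N$, some $h\in\mathcal H$ has $h(z_l)=o_l+\alpha\theta_l$ for all $l$.

\begin{lemma}[From stored bits to complexity]
\label{lem:store}
Suppose $\mathcal H$ stores $N$ bits at amplitude $\alpha$. If $S$ is drawn i.i.d.\ uniformly from
the inputs $z_l$, then $\E_S\Rad_{\mathcal H}(S)\ge\frac\alpha4\min\{1,\sqrt{N/m}\}$.
\end{lemma}
\begin{proof}
Put $Y_l=\sum_i\zeta_i\ind\{x_i=z_l\}$ and $\lambda=m/N$. The variable $Y_l$ is symmetric, with
$\E Y_l^2=\lambda$ and $\E Y_l^4\le\lambda+3\lambda^2$. By H\"older's inequality,
\[
 \E|Y_l|\ge\frac{(\E Y_l^2)^{3/2}}{(\E Y_l^4)^{1/2}}\ge\frac\lambda{\sqrt{1+3\lambda}}
 \ge\frac12\min\{\lambda,\sqrt\lambda\}.
\]
Choose $\theta_l=\ind\{Y_l>0\}$. The offsets contribute zero in expectation, so the expected
complexity is at least $\alpha N\,\E|Y_1|/(2m)$.
\end{proof}

\subsection{Selectors and data coordinates}

A \emph{$(q,r,a)$-selector in dimension $d$} consists of $q$ units and $q$ points. The units have
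weights $\|v_j\|\le1$ and a common threshold $b\in[0,\beta]$, and at most $r$ of them are active
at any point of $\Orth^d$. The points $y_j\ge0$ have norm at most $1/2$. At $y_j$, unit $j$ has
output $a>0$ and all other units are inactive.

\begin{lemma}[Two selectors]
\label{lem:selectors}
Let $q,r\ge1$ be integers.
\begin{enumerate}
\item[(i)] There is a $(q,1,1/(2\sqrt q))$-selector in dimension $q$ with threshold zero.
\item[(ii)] If $\beta>0$, there is a $(q,r,a)$-selector in dimension at most $(q+1)^{r+1}$ with
$a\ge\beta^{1/(r+1)}/(16r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $v_j=(2e_j-\ind)/\sqrt q$ and $y_j=e_j/2$, where $\ind$ is the all-ones vector.
Unit $j$ is active exactly when coordinate $j$ exceeds half the sum of all coordinates. A
nonnegative vector has at most one such coordinate.

For (ii), put $p=\beta^{2/(r+1)}/16$. Take events $F_1,\ldots,F_q$ in a finite probability space
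$(\Omega,\mu)$ such that $\mu(\bigcap_{j\in U}F_j)=p^{|U|}$ whenever $|U|\le r+1$. Independent
events have this property, and Carath\'eodory's theorem reduces the number of atoms to at most
$\sum_{i\le r+1}\binom qi\le(q+1)^{r+1}$. The map $f\mapsto(\sqrt{\mu(\omega)}f(\omega))_\omega$
identifies $L_2(\mu)$ with a Euclidean space, and the nonnegative functions with its orthant. Set
\[
 v_j=\frac1r\ind_{F_j}-\ind_{\Omega\setminus F_j},\qquad
 b=\frac{p^{(r+1)/2}}r,\qquad y_j=\frac{\ind_{F_j}}{2\sqrt p}.
\]
Then $\|v_j\|\le1$, $b\le\beta$ and $\|y_j\|=1/2$.

Let $|U|=r+1$ and $F_U=\bigcap_{j\in U}F_j$. The average of the functions $v_j$, $j\in U$, equals
$1/r$ on $F_U$. Elsewhere it is nonpositive, because one summand is $-1$ and the other $r$ are at
most $1/r$ each. Every $x\ge0$ with $\|x\|\le1$ therefore satisfies
\[
 \min_{j\in U}\ip{v_j}x\le\frac1r\ip{\ind_{F_U}}x\le\frac{\sqrt{\mu(F_U)}}r=b.
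\]
So at most $r$ units are active. For $l\ne j$ we have
$\ip{v_l}{y_j}=\frac{\sqrt p}2\,(p/r-(1-p))<0$. Finally, since $\sqrt p\le1/4$,
\[
 a=\ip{v_j}{y_j}-b=\frac{\sqrt p}r\Bigl(\frac12-p^{r/2}\Bigr)\ge\frac{\sqrt p}{4r}
 =\frac{\beta^{1/(r+1)}}{16r}.\qedhere
\]
\end{proof}

The output of the second selector does not decrease with $q$. We now let each selected unit store
many bits.

\begin{lemma}[Storage in negative weights]
\label{lem:data}
Suppose a $(q,r,a)$-selector exists in dimension $d$, with $r\le k$. Let $T\ge1$ be an integer and
put $\kappa=\lfloor k/r\rfloor$. If $n\ge d+T$ and $s\ge\kappa q$, then $\Hp$ stores $qT$ bits at
amplitude $\frac\kappa2\min\{a,1/(2\sqrt T)\}$.
\end{lemma}
\begin{proof}
Put $a'=\min\{a,1/(2\sqrt T)\}$ and use the inputs $z_{jl}=(y_j,e_l/2)\in\Orth^{d+T}$. Given
$\theta\in\{0,1\}^{q\times T}$, give unit $j$ the threshold $b/2$ and the weight
\[
 \frac12\Bigl(v_j,\ -2a'\sum_{l=1}^T(1-\theta_{jl})e_l\Bigr),
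\]
which has norm at most $1$. At any $(x,x')\in\Orth^{d+T}$, its pre-activation is at most
$(\ip{v_j}x-b)/2$. Hence at most $r$ units are active anywhere, and only unit $j$ can be active at
$z_{jl}$. Its pre-activation there is $(a-a'+a'\theta_{jl})/2\ge0$.

Take $\kappa$ copies of every unit, all with outer sign $+1$. Give weight zero to any unused
coordinates, and let any unused units be identically zero.
\end{proof}

\begin{proposition}[Storing $2m$ bits]
\label{prop:bits}
In the normalization $W=R=1$, the class $\Hp$ stores $2m$ bits at amplitude at least
\begin{enumerate}
\item[(i)] $c\min\{\sqrt{sk/m},\ km^{-1/4}\}$, if $n\ge3m$;
\item[(ii)] $c\min\{\sqrt{s\kappa/m},\ \kappa\beta^{1/(r+1)}/r\}$, if $\beta>0$, $r\in[k]$,
$\kappa=\lfloor k/r\rfloor$ and $n\ge2(m+1)^{r+1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), use the first selector with $q=\lfloor\min\{s/k,\sqrt m\}\rfloor$. For (ii), use the
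second with $q=\lfloor\min\{s/\kappa,m\}\rfloor$. In both cases $1\le q\le m$, and rounding loses
at most a factor of two. Put $T=\lceil2m/q\rceil\le\min\{2m,3m/q\}$. Then $qT\ge2m$, the width and
dimension conditions of Lemma~\ref{lem:data} hold, and $1/(2\sqrt T)\ge\sqrt{q/(12m)}$.

In (i) we have $T\ge q$, so the amplitude is at least $ck\sqrt{q/m}$. In (ii) it is at least
$c\kappa\min\{\beta^{1/(r+1)}/r,\sqrt{q/m}\}$. Substituting $q$, and using $\beta\le1$ when $q=m$,
gives both claims.
\end{proof}

\subsection{Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:zero}}

\begin{proof}
For \eqref{eq:main-lower}, take the larger of the amplitudes in Proposition~\ref{prop:bits}, with
$r=k$ in part (ii). If $\beta=0$, use part (i) alone. The result is at least
$(c/k)\min\{\sqrt{s/m},\Psi_m\}$, and Lemma~\ref{lem:store} applies.

For \eqref{eq:zero}, suppose first that $g\ge2$. Use the first selector and Lemma~\ref{lem:data}
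with $q=T=\lfloor g/2\rfloor\ge g/4$. This requires dimension $2q\le n$ and width $kq\le s$. It
stores $q^2\le m$ bits at amplitude $k/(4\sqrt q)$, so Lemma~\ref{lem:store} gives the lower bound
$(k/16)\sqrt{q/m}\ge(k/32)\sqrt{g/m}$.

If $g<2$, the zero network and the network with $k$ copies of $\sigma(\ip{e_1}x)$ store one bit at
amplitude $k$. This gives $k/(4\sqrt m)$, which suffices.
\end{proof}

\paragraph{Many active units.}
If $r=\lceil\log_2(2/\beta)\rceil\le k$, then $\beta^{1/(r+1)}\ge1/2$ and $\kappa\ge k/(2r)$. In
high dimension, Proposition~\ref{prop:bits}(ii) then gives
\[
 \Rm(\Hp)\ge cr^{-2}A\min\{k,\sqrt{sk/m}\}.
\]
For example, a bias bound of $Am^{-10}$ and a sparsity level of $C\ell_m$ already recover the
general worst-case rate up to logarithms.

\paragraph{Sparse inputs.}
At zero bias, it is enough to impose the promise on nonnegative inputs with at most $k+1$ nonzero
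coordinates. Indeed, suppose $k+1$ units are active at some $x\ge0$. Their pre-activations form a
nonnegative combination of $n$ vectors in $\R^{k+1}$, and by Carath\'eodory's theorem $k+1$ of
these vectors suffice. The inputs in the lower bound of Theorem~\ref{thm:zero} have at most two
nonzero coordinates. That theorem therefore holds unchanged on the $t$-sparse points of
$\Orth_R^n$, for every $t>k$. This range is exact. For $t\le k$, all the coordinate units
$\sigma(W\ip{e_j}x)$ are admissible together, and the complexity is at least $A$ once $n,s\ge m$.

\section{Can another acute cone do better?}
\label{sec:cones}

The constructions above use coordinates, but the zero-bias lower bound needs much less. A closed
convex cone $\Cone\subseteq\R^n$ is \emph{acute} if $\ip xy\ge0$ for all $x,y\in\Cone$. For
$\delta\in(0,1]$ and an integer $d\ge1$, call it \emph{$(\delta,d)$-spread} if every subspace of
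dimension less than $d$ is at distance at least $\delta$ from some unit vector of $\Cone$. Write
$\Cone_R=\{x\in\Cone:\|x\|\le R\}$.

\begin{theorem}[A lower bound on every spread acute cone]
\label{thm:acute}
There are universal constants $c_1,C_1>0$ with the following property. Let
$q=\lfloor\min\{s/k,\sqrt m\}\rfloor$, and let $\Cone$ be acute and $(\delta,d)$-spread with
$d\ge C_1q\log(2q/\delta)$. Then
\[
 \Rm\bigl(\mathcal H_{n,s,k}^{W,0}(\Cone_R)\bigr)
 \ge c_1\delta A\min\bigl\{\sqrt{sk/m},\ km^{-1/4}\bigr\}.
\]
Every self-dual cone in $\R^n$ is acute and $(1/\sqrt2,n)$-spread.
\end{theorem}

Neither hypothesis can be dropped. The whole space is spread and a ray is acute, and on both the
complexity is $O(kA/\sqrt m)$.

\begin{proof}
Put $\eta=1/100$.

\emph{Step 1: nearly orthogonal directions.}
Choose unit vectors $y_1,y_2,\ldots\in\Cone$ successively, subject to
$\ip{y_1+\cdots+y_{l-1}}{y_l}<\eta$. Stop when $q$ vectors have been chosen or no further choice
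exists. Let $T\in[q]$ be their number, and put $w=\sum_ly_l$. Acuteness and the selection rule give
\[
 T\le\|w\|^2\le(1+2\eta)T.
\]
The numbers $\ip w{y_l}-1$ are nonnegative and sum to at most $2\eta T$. Hence the set
$L=\{l:\ip w{y_l}\le1+4\eta\}$ has at least $T/2$ elements.

\emph{Step 2: disjoint caps.}
We construct between $q/2$ and $q$ pairs $(a_j,x_j)\in\R^n\times\Cone$ such that
\begin{gather}
 \|a_j\|\le\|w\|/\delta,\qquad\|x_j\|\le100,\qquad\ip w{x_j}=1,\qquad\ip{a_j}{x_j}\ge0.9,
 \label{eq:pairs}\\
 \sum_j\ip{a_j}x^2\le\ip wx^2\quad\text{for all }x\in\Cone.\label{eq:bessel}
\end{gather}
If $T=q$, take $a_j=y_j$ and $x_j=y_j/\ip w{y_j}$ for $j\in L$. Then \eqref{eq:pairs} is immediate,
and \eqref{eq:bessel} holds because all the numbers $\ip{y_l}x$ are nonnegative.

If $T<q$, then $\ip wx\ge\eta\|x\|$ throughout $\Cone$. The section
$\mathcal K=\{x\in\Cone:\ip wx=1\}$ is therefore compact, generates $\Cone$, and lies in the ball
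of radius $100$. For $j=1,\ldots,d$, choose $x_j\in\mathcal K$ farthest from the span of
$x_1,\ldots,x_{j-1}$, and let $\rho_j$ be its distance from that span. A unit vector of $\Cone$ is
scaled by at least $1/\|w\|$ to reach $\mathcal K$, so the spread condition gives
\[
 100\ge\rho_1\ge\cdots\ge\rho_d\ge\delta/\|w\|\ge\delta/(2\sqrt q).
\]
Let $u_1,\ldots,u_d$ be the orthonormal vectors obtained from the $x_j$ by Gram--Schmidt.

Consider $\lfloor d/q\rfloor$ disjoint blocks of $q$ consecutive indices. For large enough $C_1$,
we have $100\cdot0.9^{\lfloor d/q\rfloor}<\delta/(2\sqrt q)$. In some block, the last value of
$\rho_j$ is therefore at least $0.9$ times the first value, which we call $\rho$. Keep the indices
of this block and set $a_j=u_j/\rho$. Since $\ip{a_j}{x_j}=\rho_j/\rho$, we obtain
\eqref{eq:pairs}. Every $x\in\mathcal K$ is within distance $\rho$ of the span of the points
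preceding the block, and the retained $u_j$ are orthogonal to that span. Bessel's inequality gives
\eqref{eq:bessel} on $\mathcal K$, and homogeneity extends it to $\Cone$.

\emph{Step 3: a family of $1$-sparse networks.}
For vectors $\xi_j\in\R^L$ with $\|\xi_j\|_\infty\le1/20$, define bias-free units by
\[
 v_j=a_j-0.8\,w+\sum_{l\in L}\xi_j(l)\,y_l.
\]
By acuteness, every $x\in\Cone$ satisfies
\begin{equation}
\label{eq:sandwich}
 \ip{a_j}x-0.85\ip wx\le\ip{v_j}x\le\ip{a_j}x-0.75\ip wx.
\end{equation}
Since $2\cdot0.75^2>1$, inequality \eqref{eq:bessel} allows at most one active unit at each point
of $\Cone$.

Use the inputs $z_{jl}=x_j+\eta y_l\in\Cone$ for $l\in L$. From
\eqref{eq:pairs}--\eqref{eq:sandwich} we get $\ip{v_j}{x_j}\ge0.05$ and
$\ip{v_j}{y_l}\ge-1.85\ip w{y_l}\ge-2$. Thus unit $j$ is the active one at $z_{jl}$, and the sum of
all unit outputs there is
\begin{equation}
\label{eq:affine}
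 \ip{v_j}{z_{jl}}=o_{jl}+\ip{\pi_j}{\xi_j}+\eta\,(G\xi_j)(l).
\end{equation}
Here $o_{jl}$ does not depend on the vectors $\xi_j$, the vector $\pi_j=(\ip{y_l}{x_j})_{l\in L}$
is nonnegative, and $G$ is the Gram matrix of $(y_l)_{l\in L}$.

\emph{Step 4: storing the bits.}
In the operator norm on $\ell_\infty$, the definition of $L$ bounds $G-I$ by $0.04$. A Neumann
series then bounds $G^{-1}-I$ by $1/24$. Given $\theta_j\in\{0,1\}^L$, set
\[
 \phi=G^{-1}\theta_j,\qquad\psi=G^{-1}\ind,\qquad
 \lambda=\frac{\ip{\pi_j}\phi}{\eta+\ip{\pi_j}\psi},\qquad\xi_j=\frac{\phi-\lambda\psi}{80}.
\]
The entries of $\psi$ lie in $[23/24,25/24]$, and $\|\phi\|_\infty\le25/24$. Because $\pi_j\ge0$,
it follows that $|\lambda|\le2$, and so $\|\xi_j\|_\infty\le1/20$. The choice of $\lambda$ gives
$\ip{\pi_j}{\xi_j}=\eta\lambda/80$, while $\eta G\xi_j=\eta(\theta_j-\lambda\ind)/80$. The value in
\eqref{eq:affine} is therefore $o_{jl}+\eta\theta_j(l)/80$.

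It remains to normalize. Acuteness gives $\|\sum_l\xi_j(l)y_l\|\le\|w\|/20$, so
$\|v_j\|\le3\sqrt T/\delta$. Also $\|z_{jl}\|\le101$. Divide the weights and inputs by these
bounds, and take $k$ copies of each unit. This uses width at most $kq\le s$ and stores at least
$qT/4$ bits at amplitude $c\delta k/\sqrt T$. Since $qT\le m$, Lemma~\ref{lem:store} gives the
lower bound $c\delta k\sqrt{q/m}$, as required.

Finally, a self-dual cone is acute by definition. Given a proper subspace, take a unit vector $u$
orthogonal to it. Moreau's decomposition writes $u=x-y$ with orthogonal $x,y\in\Cone$. One of
them, say $x$, has norm at least $1/\sqrt2$. The distance from $x/\|x\|$ to the subspace is at
least $|\ip ux|/\|x\|=\|x\|$.
\end{proof}

\paragraph{The opposite extreme.}
The Lorentz cone $\{(t,x):\|x\|\le t\}$ is also self-dual. On a slice with $t$ fixed, the weight of
the first coordinate acts as a bias on a ball, and sparsity on the slice extends to the cone by
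homogeneity. The cap construction of \citet[Theorem~12]{li2026} therefore applies with a constant
loss, and the width-free complexity does not decay at all. Table~\ref{tab:rates} collects the
resulting rates.

\begin{table}[t]
\centering
\caption{Complexity at unrestricted width and in large dimension. Constants may depend on $k$,
and no logarithms are hidden.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Sparsity domain and bias & Complexity & Reference\\
\midrule
Ball, $B=0$ & $\Theta(Am^{-1/2})$ & \citet[Proposition~10]{li2026}\\
Orthant, $B=0$ & $\Theta(Am^{-1/4})$ & Theorem~\ref{thm:main}\\
Orthant, $B\le A$ & $\Theta(Am^{-1/4}+A(B/A)^{1/(k+1)})$ & Theorem~\ref{thm:main}\\
Any self-dual cone, $B=0$ & $\Omega(Am^{-1/4})$ & Theorem~\ref{thm:acute}\\
Lorentz cone, $B=0$ & $\Theta(A)$ & via \citet[Theorem~12]{li2026}\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences for learning}

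For a distribution $D$ on $\Orth_R^n\times[-2kA,2kA]$, let $\mathcal L_D(f)=\E|f(X)-Y|$. Define
\[
 \mathfrak E_m^{\mathrm{ag}}=\inf_{\widehat f}\sup_D
 \Bigl(\E\mathcal L_D(\widehat f)-\inf_{h\in\Hp}\mathcal L_D(h)\Bigr).
\]
The infimum is over all measurable rules that receive $m$ i.i.d.\ examples, including randomized
and improper ones. Define $\mathfrak E_m^{\mathrm{re}}$ in the same way, with $D$ restricted to
satisfy $Y=h^\star(X)$ for some $h^\star\in\Hp$.

\begin{theorem}[Minimax rates for the absolute loss]
\label{thm:learning}
If $n\ge2(m+1)^{k+1}$ and $s\ge m$, then
\[
 \frac ckA\Psi_m\le\mathfrak E_m^{\mathrm{re}}\le\mathfrak E_m^{\mathrm{ag}}\le Ck^{5/2}A\Psi_m.
\]
If $B=0$ and $n\ge3m$, then for every $s\ge k$, with $g=\min\{s/k,\sqrt m\}$,
\[
 ckA\sqrt{g/m}\le\mathfrak E_m^{\mathrm{re}}\le\mathfrak E_m^{\mathrm{ag}}
 \le CkA\sqrt{g/m}\,\ell_m^{3/2}.
\]
\end{theorem}
\begin{proof}
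Functions in $\Hp$ are bounded by $2kA$, which gives the middle inequalities. For every $\eta>0$, a
measurable $\eta$-approximate empirical risk minimizer exists \citep[Corollary~13]{li2026}. Its
expected excess risk is at most
$\eta+\E\sup_{h\in\Hp}(\mathcal L_D(h)-\widehat{\mathcal L}_S(h))$, where $\widehat{\mathcal L}_S$
is the empirical loss. The loss is $1$-Lipschitz, so symmetrization and contraction bound this by
$\eta+2\Rm(\Hp)$. Theorems~\ref{thm:main} and~\ref{thm:zero} give the upper bounds.

For the lower bounds, suppose $\Hp$ stores $2m$ bits at amplitude $\alpha$. Draw $\theta$ uniformly,
draw $X$ uniformly from the inputs $z_l$, and label $z_l$ by $o_l+\alpha\theta_l$. For each
$\theta$ this distribution is realizable. With probability at least $1/2$, a test input does not
occur in the sample. Its bit is then independent of everything the rule has seen, so the
conditional expected error is at least $\alpha/2$. Hence
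$\mathfrak E_m^{\mathrm{re}}\ge\alpha/4$, and Proposition~\ref{prop:bits} supplies the required
amplitudes.
\end{proof}

\citet{li2026} leave open whether their realizable guarantee has a matching lower bound. For the
absolute loss it does, up to logarithms, in the worst case over domains. The argument above, with
$B=A$ and $r=1$ in Proposition~\ref{prop:bits}(ii), gives
$\mathfrak E_m^{\mathrm{re}}\ge cA\min\{k,\sqrt{sk/m}\}$ at every width, provided
$n\ge2(m+1)^2$.

\section{Scope and open questions}

On the ball, sparsity limits the number of bias-free units. On the orthant it limits only their
positive weights. The negative weights remain available for storage, which lowers the exponent
from $1/2$ to $1/4$, and Theorem~\ref{thm:acute} shows that this loss is unavoidable on spread
acute cones.

Theorem~\ref{thm:main} gives the exact width-free order in $m$, $A$ and $B$, but its two sides
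differ by a polynomial in $k$. Theorem~\ref{thm:zero} closes that gap at zero bias, at the price
of the logarithms in \eqref{eq:imported}. We have not determined the joint dependence on a growing
$k$ and a positive bias. Nor have we found the smallest dimension in which the term
$A(B/A)^{1/(k+1)}$ appears.

Two geometric questions also remain. One is to characterize the acute cones that attain the
exponent $1/4$. The other is to find a condition that replaces acuteness for wider cones, which
lie between the orthant and the whole space.

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2024)]{awasthi2024}
P.~Awasthi, N.~Dikkala, P.~Kamath, and R.~Meka.
Learning neural networks with sparse activations.
In \emph{Conference on Learning Theory}, 2024. arXiv:2406.17989.

\bibitem[Binev et~al.(2011)]{binev2011}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Convergence rates for greedy algorithms in reduced basis methods.
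\emph{SIAM Journal on Mathematical Analysis}, 43(3):1457--1472, 2011.

\bibitem[Gamarnik et~al.(2021)]{gamarnik2021}
D.~Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, and I.~Zadik.
Self-regularity of non-negative output weights for overparameterized two-layer neural networks.
arXiv:2103.01887, 2021.

\bibitem[Golowich et~al.(2018)]{golowich2018}
N.~Golowich, A.~Rakhlin, and O.~Shamir.
Size-independent sample complexity of neural networks.
In \emph{Conference on Learning Theory}, 2018. arXiv:1712.06541.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2026)]{li2026}
X.~Li, Z.~Sha, J.~Jiang, J.~Gao, and A.~Han.
Nearly tight Rademacher bounds for sparsely activated neural networks.
arXiv:2609.09130, 2026.

\bibitem[Magen and Shamir(2023)]{magen2023}
R.~Magen and O.~Shamir.
Initialization-dependent sample complexity of linear predictors and neural networks.
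arXiv:2305.16475, 2023.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Sawyer(1966)]{sawyer1966}
S.~Sawyer.
Maximal inequalities of weak type.
\emph{Annals of Mathematics}, 84(1):157--174, 1966.

\bibitem[Vardi et~al.(2022)]{vardi2022}
G.~Vardi, O.~Shamir, and N.~Srebro.
The sample complexity of one-hidden-layer neural networks.
arXiv:2202.06233, 2022.

\bibitem[Zhang(2002)]{zhang2002}
T.~Zhang.
Covering number bounds of certain regularized linear function classes.
\emph{Journal of Machine Learning Research}, 2:527--550, 2002.

\end{thebibliography}
\end{document}
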